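# When no reference sample can make the nearest neighbor rule worse than chance

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask on which problems the nearest neighbor (NN) rule is at least as good as a random guess, wherever its finite reference sample lies. For two classes in $\mathbb R^d$, under a mild regularity hypothesis, we find all such problems. They form two families, one linear and one radial, and every other problem is defeated by at most $d+1$ reference points. For any number of equiprobable classes, translates of a spherical Gaussian always have the property, and this characterizes that law when $d\ge2$. For two Gaussian classes with a common covariance, we compute the worst risk exactly.

*Keywords:* Nearest neighbor; Risk bounds; Fixed sample; Anti-learning; Gaussian characterization

## 1. Introduction

The nearest neighbor (NN) rule gives a new observation the class of the closest member of a reference sample $\boldsymbol S$. Cover and Hart (1967) proved that, with $c$ classes and Bayes risk $P_*$, its limiting risk is at most $2P_*-cP_*^2/(c-1)$. This quantity never exceeds $1-1/c$, the risk of a random guess. Most finite-sample studies take the positions of the reference points to be random (see, e.g., Chaudhuri and Dasgupta, 2014).

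Drakopoulos (1995) kept these positions fixed. He bounded the resulting risk $P_{\boldsymbol S}$ by the Cover–Hart expression plus a penalty that depends on $\boldsymbol S$. Nock and Sebban (2001) obtained a smaller penalty, which vanishes as the problem becomes hard. Their key hypothesis is that certain class probabilities at a point are, on average, positively correlated with those at its NN. They argue that this is plausible once $\boldsymbol S$ is large.

That hypothesis concerns the problem and the sample jointly, which suggests a question. *For which problems is the correlation nonnegative for every sample, however small or badly placed?* When all classes are included in the correlation, it is nonnegative exactly when the NN rule is no worse than a random guess. We call a problem *safe* if this holds for every $\boldsymbol S$. The question matters when the reference points are selected by a design, a biased source or an adversary, while their labels remain genuine.

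Performance below chance has been studied in other settings. Kowalczyk and Chapelle (2005) analyze it on special high-dimensional data sets, under the name of anti-learning. Dasgupta and So (2024) discuss sequences on which the online NN rule always errs, but there the test points are adversarial too. The closest work is that of Bleakley and Ramdas (2026). They draw one reference point at random from each of two classes, and show that on average the rule beats chance for several Gaussian families, though not for all distributions. To our knowledge, the guarantee for every sample has not been considered.

We characterize the safe two-class problems. The class probabilities must be monotone functions of one linear coordinate, or of the distance to one point, and the remaining coordinates must by themselves say nothing about the class. The same answer holds for the $k$-NN rule with any odd $k$. We then show that the Gaussian guarantee of Bleakley and Ramdas holds for every sample only when the difference of the means is an eigenvector of the covariance, and that otherwise the risk can be close to 1. Finally, for an arbitrary number of classes, we show that safety singles out the spherical Gaussian among location models.

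## 2. Definitions and related theorems

We keep the notation of Nock and Sebban (2001), and work in $\mathbb R^d$ with the Euclidean distance. The observation $X$ has a density $p$, its class is $\Theta_X\in\{\theta_1,\dots,\theta_c\}$, and
$$a_i(x)=\Pr(\Theta_X=\theta_i\mid X=x).$$
The functions $a_i$ are continuous throughout, so their values at individual points are meaningful.

A reference sample $\boldsymbol S$ is a nonempty finite subset of $\mathbb R^d$. Each $s\in\boldsymbol S$ independently receives the label $\theta_i$ with probability $a_i(s)$. Let $\pi(x)$ be the NN of $x$ in $\boldsymbol S$, ties being broken by a fixed ordering, and put $b_i(x)=a_i(\pi(x))$. As in Drakopoulos (1995) and Nock and Sebban (2001), the risk is averaged over the labels but not over the positions:
$$P_{\boldsymbol S}=1-\int\vec a(x)\cdot\vec b(x)\,p(x)\,\mathrm dx .$$

For two vectors whose entries have means $\bar u$ and $\bar v$, write $\mathrm{Cov}(\vec u,\vec v)=\sum_i(u_i-\bar u)(v_i-\bar v)$. Let $m_x$ be the index of the Bayes class at $x$, and let the subscript $\setminus m_x$ denote deletion of that entry. The correlation hypothesis is
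$$(\mathrm H^*)\qquad\int\mathrm{Cov}\big(\vec a_{\setminus m_x}(x),\vec b_{\setminus m_x}(x)\big)\,p(x)\,\mathrm dx\ge0 .$$

**Theorem 1** (Nock and Sebban, 2001). *Suppose that $|a_i(x)-b_i(x)|\le\delta_i(x)$, where each $\delta_i(x)\in[0,1]$ is an increasing function of $|x-\pi(x)|$, and that $(\mathrm H^*)$ holds. Then*
$$P_{\boldsymbol S}\le2P_*-\frac c{c-1}P_*^2+\sup_x\delta_{m_x}(x)\Big(1-\frac{cP_*}{c-1}\Big).$$

If no entry is deleted, the correlation measures the advantage over a random guess:
$$\int\mathrm{Cov}\big(\vec a(x),\vec b(x)\big)\,p(x)\,\mathrm dx=1-\frac1c-P_{\boldsymbol S}.\tag{1}$$
A problem is **safe** if $P_{\boldsymbol S}\le1-1/c$ for every $\boldsymbol S$. For a badly placed sample, $\sup_x\delta_{m_x}(x)$ can be close to 1, and Theorem 1 then does not give this inequality. The following result gives a version of it on average.

**Theorem 2** (Bleakley and Ramdas, 2026). *Consider two equiprobable classes with laws $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$, where $\mu_1\ne\mu_2$ and $\Sigma$ is positive definite. If one labeled reference point is drawn independently from each class, the expected risk of the NN rule is less than $1/2$.*

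Theorem 2 puts no restriction on $\Sigma$. We shall see that for individual samples $\Sigma$ is decisive.

## 3. New results

We start with two classes. Put
$$f=a_1-a_2,\qquad\nu(E)=\int_Ef(x)p(x)\,\mathrm dx .$$
If $V_s$ is the Voronoi cell of $s$ in $\boldsymbol S$, then $1-2P_{\boldsymbol S}$ equals
$$Q(\boldsymbol S)=\int f(\pi(x))\,\mathrm d\nu(x)=\sum_{s\in\boldsymbol S}f(s)\,\nu(V_s).\tag{2}$$
If $f$ never changes sign, the problem is trivially safe. We set this case aside and assume the following.

(R) The density $p$ is positive everywhere. The continuous function $f$ takes both signs, and $\{f=0\}$ has empty interior.

This hypothesis does not involve $\boldsymbol S$, and requires neither Hölder continuity nor finite moments.

A **frame** is a pair of coordinates $(\xi,\zeta)$ of one of two kinds.

* *Linear:* for some $w\neq0$, $\xi(x)=\langle w,x\rangle$ and $\zeta(x)$ is the orthogonal projection of $x$ on $w^\perp$.
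* *Radial:* for some point $o$, $\xi(x)=|x-o|$ and $\zeta(x)=(x-o)/|x-o|$.

The *fibers* of a frame are the sets on which $\zeta$ is constant. They are parallel lines, or open rays from $o$, and we orient them by increasing $\xi$. We write $\bar f=\boldsymbol E[f(X)\mid\zeta(X)]$. The condition $\bar f=0$ means that the two classes are equiprobable and give $\zeta(X)$ the same law.

**Theorem 3.** *Let $c=2$ and assume* (R). *The following are equivalent.*

(i) *$P_{\boldsymbol S}\le1/2$ for every $\boldsymbol S$.*

(ii) *$P_{\boldsymbol S}\le1/2$ for every $\boldsymbol S$ with at most $d+1$ points.*

(iii) *In some linear or radial frame, $f$ is a monotone function of $\xi$ and $\bar f=0$ almost surely.*

**Proof.** One identity serves in both directions. Fix a frame. Suppose that each fiber carries a point, depending continuously on the fiber, before which $f\le0$ and after which $f\ge0$. Let $X_0$ be this point on the fiber of $X$, so that $X_0$ is a function of $\zeta(X)$. If $h$ is bounded, measurable and nondecreasing along every fiber, then $f(X)$ and $h(X)-h(X_0)$ never have opposite signs. Hence
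$$\int h\,\mathrm d\nu=\boldsymbol E\big[\,|f(X)|\,|h(X)-h(X_0)|\,\big]+\boldsymbol E\big[\bar f\,h(X_0)\big].\tag{3}$$
Note also that replacing $f$ by $-f$ leaves $Q$ unchanged.

*Proof that* (iii) *implies* (i). We may suppose that $f$ is nondecreasing in $\xi$, and take $X_0$ on a level of $\xi$ where $f$ vanishes. Write a fiber as $z+re$, where $e=w$ in the linear case, and $z=o$, $r>0$ in the radial case. Let $r<r'$, and let $s$ and $s'$ be the NNs of $z+re$ and $z+r'e$. Expanding the two comparisons of distances gives
$$2r\langle e,s'-s\rangle\le|s'-z|^2-|s-z|^2\le2r'\langle e,s'-s\rangle .\tag{4}$$
Thus $\langle e,s'-s\rangle\ge0$. In the radial case, the left inequality then gives $|s'-o|\ge|s-o|$. In both cases $\xi(s')\ge\xi(s)$, so $h=f\circ\pi$ is nondecreasing along fibers. Since $|h|\le1$, Eq. (3) yields
$$Q(\boldsymbol S)\ge-\boldsymbol E|\bar f|.\tag{5}$$
This proves (i) when $\bar f=0$. Clearly (i) implies (ii).

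*Proof that* (ii) *implies* (iii). One-point samples give $f(s)\nu(\mathbb R^d)\ge0$ for all $s$, so $\nu(\mathbb R^d)=0$. For $s\ne t$, let $H_{s,t}=\{x:|x-s|<|x-t|\}$, and call its boundary the bisector of $s$ and $t$. Two-point samples give
$$\big(f(s)-f(t)\big)\,\nu(H_{s,t})\ge0.\tag{6}$$
This compares $f$ with its reflection in a hyperplane, as in the theory of polarization (Brock and Solynin, 2000; Wang and Yi, 2018). However, (6) says nothing when $\nu(H_{s,t})=0$, and we first need information from larger samples.

Call $\lambda$ *ordinary* if it is not the value of $f$ at any local extremum, strict or not. All but countably many values are ordinary, since each exception is the maximum or minimum of $f$ on a ball with rational center and radius. For a given $\lambda$ we write
$$A=\{f>\lambda\},\qquad B=\{f<\lambda\},\qquad\Gamma=\{f=\lambda\}.$$
Steps 1–5 treat $d\ge2$, and Step 6 treats $d=1$.

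*Step 1. Let $\lambda$ be ordinary, $s\in\Gamma$, and $T\subset\Gamma\setminus\{s\}$ finite. The bisectors of $s$ and the points of $T$ cut $\mathbb R^d$ into open convex cells. Each such cell $C$ has $\nu(C)=0$.*

Let $\chi_t$ be the indicator of $H_{s,t}$. The indicator of a cell is almost everywhere a product of factors $\chi_t$ and $1-\chi_t$. It therefore suffices to prove
$$\int\prod_{t\in U}\chi_t\,\mathrm d\nu=0\qquad\text{for all }U\subset T.\tag{7}$$
Suppose first that $|U|\le d$. For $s'\notin\Gamma$, Eq. (2) and $\nu(\mathbb R^d)=0$ give
$$0\le Q(U\cup\{s'\})=\big(f(s')-\lambda\big)\,\nu\Big(\bigcap_{t\in U}H_{s',t}\Big).\tag{8}$$
As $\lambda$ is ordinary, we can let $s'\to s$ within $A$, and also within $B$. Dominated convergence gives (7).

For $|U|>d$ we use induction, through a standard relation between indicators of half-spaces (Varchenko and Gelfand, 1987). The affine functions $\ell_t(x)=|x-t|^2-|x-s|^2$, $t\in U$, have linearly dependent gradients. So some nontrivial combination $\sum\alpha_t\ell_t$ is constant, and we may take the constant to be at most 0. No point can then have $\ell_t>0$ whenever $\alpha_t\ge0$ and $\ell_t<0$ whenever $\alpha_t<0$. Thus
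$$\prod_{\alpha_t\ge0}\chi_t\prod_{\alpha_t<0}(1-\chi_t)=0\quad\text{almost everywhere}.$$
Expanding expresses $\prod_{t\in U}\chi_t$ as a linear combination of shorter products, and (7) follows.

*Step 2. For any $\lambda$, no circle carries four points $y_1,y_2,y_3,y_4$, in cyclic order, with $y_1,y_3\in A$ and $y_2,y_4\in B$.*

Suppose there is such a circle. The configuration survives small perturbations, so we may take $\lambda$ ordinary. Let $D$ be a countable dense subset of $\Gamma$. The circle meets $\Gamma$, and we choose $s\in D$ near a point of intersection. By (R), we can choose $x$ near the center, with $f(x)\ne0$, lying on no bisector of $s$ and another point of $D$. After a small translation and dilation, the circle has center $x$ and radius $|x-s|$.

Choose $\rho>0$ such that $f$ has one strict sign on the closed ball of radius $\rho$ about $x$. For finite $T\subset D\setminus\{s\}$, the cell $C$ of Step 1 that contains $x$ has $\nu(C)=0$, so it cannot lie inside this ball. Being convex, it contains a point $x_T$ with $|x_T-x|=\rho$. Let $T$ increase to $D\setminus\{s\}$, and let $x'$ be a limit point of the $x_T$. Put
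$$q(y)=|y-x|^2-|s-x|^2,\qquad q'(y)=|y-x'|^2-|s-x'|^2 .$$
Since $x_T$ and $x$ share a cell, we obtain $qq'\ge0$ on $D$, and hence
$$qq'\ge0\quad\text{on }\Gamma.\tag{9}$$

The function $\ell=q'-q$ is affine, and it is nonconstant because $x'\ne x$. After a small rotation of the circle about $x$, we have $\ell(y_i)\ne0$ for all $i$.

Suppose that $\ell$ is positive at two consecutive points $y_i,y_{i+1}$. Join them by a path in the spherical cap $\{q=0,\ \ell>0\}$, and contract this path slightly towards $x$. The new path still joins $A$ to $B$, so it meets $\Gamma$. But $q<0<q'$ along it, contrary to (9). If $\ell$ is negative at both points, a slight dilation gives the same contradiction.

Hence $\ell$ has one sign at $y_1,y_3$ and the opposite sign at $y_2,y_4$. This is impossible, since the chords $y_1y_3$ and $y_2y_4$ cross.

*Step 3. If $A$ and $B$ are nonempty and $\Gamma$ has empty interior, then $A$ and $B$ lie on opposite sides of a sphere or hyperplane $\Pi\subset\Gamma$.*

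The set $A\cup B$ is dense, so by connectedness there is a point $s\in\overline A\cap\overline B$. An inversion centered at $s$ maps $A$ and $B$ to disjoint open sets $A'$ and $B'$ with dense union.

No segment with endpoints in $A'$ meets $B'$. Otherwise, after a small translation, the line of that segment misses $s$. Inverting back gives a circle that passes in order through $A$, $B$, $A$ and $s$. A small translation of this circle moves its point $s$ into $B$, contrary to Step 2.

For $0<\alpha<1$, the open set $\alpha A'+(1-\alpha)A'$ therefore misses $B'$, and so lies in $\overline{A'}$. Thus $\overline{A'}$ is convex, and likewise $\overline{B'}$. Their interiors are disjoint, so a hyperplane separates them. Its inverse image gives the required $\Pi$. Since $A$ is dense on one side of $\Pi$ and $B$ on the other, continuity gives $f=\lambda$ on $\Pi$.

*Step 4. There is a frame in which $\bar f=0$.*

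Take an ordinary $\lambda$ strictly between $\inf f$ and $\sup f$. Its level set has empty interior, so Step 3 applies. Choose the frame in which $\Pi$ is a level set of $\xi$, and fix $s\in\Pi$.

Consider the hyperplanes that miss $s$ and are parallel to $w$ (linear case) or pass through $o$ (radial case). Each is the bisector of $s$ and another point of $\Pi$, namely the mirror image of $s$. By Step 1, $\nu$ vanishes on the algebra generated by the half-spaces they bound, and hence on the $\sigma$-field they generate. Up to null sets, this is the $\sigma$-field of $\zeta$. So $\bar f=0$.

*Step 5. In this frame, $f$ is a monotone function of $\xi$.*

The fibers on which $f$ takes both signs are dense. Indeed, suppose that $f$ does not change sign on any fiber of a nonempty open family, and let $G$ be the union of these fibers. Then
$$\boldsymbol E[\,|f(X)|\,1_G(X)]=\boldsymbol E[\,|\bar f|\,1_G(X)]=0,$$
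contrary to (R).

By (R), Step 3 also applies to $\lambda=0$ and gives a sphere or hyperplane $\Pi_0$. A dense set of fibers meets both sides of $\Pi_0$. In the linear case, this forces $\Pi_0$ to be a hyperplane not parallel to $w$. In the radial case, it forces $\Pi_0$ to be a sphere with $o$ strictly inside: otherwise one side of $\Pi_0$ is an open convex set not containing $o$, and an open hemisphere of rays misses it.

In both cases, every fiber crosses $\Pi_0$ exactly once, and all do so in the same direction. Replacing $f$ by $-f$ if necessary, we can apply (3) with $X_0$ the crossing point.

Let $\xi(s)>\xi(t)$, and let $h$ be the indicator of $H=H_{s,t}$. Every fiber starts outside $\overline H$, and $h$ is nondecreasing along it. The region where $h(X)\ne h(X_0)$ has nonempty interior. To see this, note that if $\Pi_0$ misses $H$, the region contains $H$. If $\Pi_0$ meets $H$, the region contains the initial parts of an open family of fibers.

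Thus (3) and (R) give $\nu(H)>0$, and (6) gives $f(s)\ge f(t)$. By continuity this inequality also holds when $\xi(s)=\xi(t)$. This proves (iii) for $d\ge2$.

*Step 6. The case $d=1$.*

The continuous function $F(y)=\nu((y,\infty))$ is nonzero on a dense set, by (R). Let $T_+$ be the closed set of those $y$ for which $f(y+r)\ge f(y-r)$ for all $r>0$. Define $T_-$ by the reverse inequality. By (6), $\{F>0\}\subset T_+$ and $\{F<0\}\subset T_-$, so $T_+\cup T_-=\mathbb R$. Moreover, $f$ is monotone on any interval contained in one of these two sets.

If $T_+$ and $T_-$ are disjoint, one of them is $\mathbb R$. Then (iii) holds in the linear frame, where $\bar f=\nu(\mathbb R)=0$.

Otherwise, $f$ is symmetric about each point of $T_+\cap T_-$. Two such points would make $f$ periodic. For every $y$, the function $r\mapsto f(y+r)-f(y-r)$ would then be odd, periodic and of one sign for $r>0$, hence zero. This would make $f$ constant, contrary to (R).

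So $T_+\cap T_-$ is a single point $o$. By connectedness, $(o,\infty)$ lies in exactly one of $T_+$ and $T_-$. By symmetry, $(-\infty,o)$ lies only in the other. Therefore $f$ is a monotone function of $|x-o|$. Also, $F\ge0$ on one side of $o$ and $F\le0$ on the other, so $F(o)=0$. Together with $\nu(\mathbb R)=0$, this says that $\bar f=0$ in the radial frame. □

The radial family includes, for instance, two equiprobable spherical Gaussians with the same mean and different variances.

A problem that is not safe is also defeated, with positive probability, by an i.i.d. sample of any size $n\ge d+1$. Take $\boldsymbol S_0$ with at most $d+1$ points and $Q(\boldsymbol S_0)<0$. If $\boldsymbol S\to\boldsymbol S_0$ in Hausdorff distance, the NN maps converge almost everywhere, so $Q(\boldsymbol S)\to Q(\boldsymbol S_0)$. Since $p>0$, a sample of size $n$ has positive probability of being that close to $\boldsymbol S_0$.

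Voting among several neighbors does not change the answer.

**Corollary 4.** *Let $c=2$, assume* (R), *and let $k$ be odd. The $k$-NN majority rule has risk at most $1/2$ for every sample of at least $k$ points if and only if* (iii) *holds.*

**Proof.** The risk is $\frac12-\frac12\int h\,\mathrm d\nu$, where $h(x)$ is the probability of deciding $\theta_1$ minus that of deciding $\theta_2$. This is a symmetric nondecreasing function of the values of $f$ at the $k$ neighbors of $x$.

Assume (iii), with $f$ nondecreasing in $\xi$. Let $N$ and $N'$ be the neighbor sets at an earlier and a later point of a fiber. Every $s\in N\setminus N'$ and $s'\in N'\setminus N$ satisfy (4), so $f(s')\ge f(s)$. Hence $h$ is nondecreasing along fibers, and (3) gives the bound.

Conversely, replace each point of a sample $\boldsymbol S$ by $k$ distinct points converging to it. In the limit, $\sum_s\psi(f(s))\nu(V_s)\ge0$, where $\psi(u)$ is the mean of the majority of $k$ independent signs of mean $u$. The function $\psi$ is odd and strictly increasing. The proof of Theorem 3 used $Q\ge0$ only for one-point samples, in (6) and in (8). In each place, applying $\psi$ to the values of $f$ preserves the sign of the first factor. So that proof again gives (iii). □

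Theorem 3 also applies to $(\mathrm H^*)$ itself, in the simplest case where that hypothesis is not void.

**Corollary 5.** *Let $c=3$, let $\theta_3$ be the Bayes class everywhere, and let $p$ and $f=a_1-a_2$ satisfy* (R). *Then $(\mathrm H^*)$ holds for every $\boldsymbol S$ if and only if $f$ satisfies* (iii).

**Proof.** The covariance in $(\mathrm H^*)$ equals $\frac12f(x)f(\pi(x))$, so $(\mathrm H^*)$ reads $Q(\boldsymbol S)\ge0$. The proof of Theorem 3 concerns only this inequality, and never uses $a_1+a_2=1$. □

When $f$ is monotone in a frame but $\bar f\ne0$, we can still bound the harm that a sample can do. Let $P_*^\zeta$ be the Bayes risk of an observer who sees only $\zeta(X)$, and let $\Phi$ be the standard normal distribution function.

**Corollary 6.** *Let $c=2$, assume* (R), *and let $f$ be a monotone function of $\xi$ in some frame. Then every $\boldsymbol S$ satisfies*
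$$P_{\boldsymbol S}\le1-P_*^\zeta .$$
*For the Gaussian classes of Theorem 2, this bound is exact. With $w=\Sigma^{-1}(\mu_1-\mu_2)$,*
$$\sup_{\boldsymbol S}P_{\boldsymbol S}=\Phi(\Delta_\perp/2),\qquad\text{where }\ \Delta_\perp^2=w^{\mathsf T}\Sigma w-\frac{|w|^4}{w^{\mathsf T}\Sigma^{-1}w},$$
*and two-point samples approach the supremum.*

**Proof.** Since $\boldsymbol E|\bar f|=1-2P_*^\zeta$, the first claim is (5).

For the Gaussian classes, put the origin at $(\mu_1+\mu_2)/2$. Then $f(x)=\tanh(\langle w,x\rangle/2)$, which is monotone in the linear frame of $w$. The two class laws of $\zeta(X)$ are Gaussian with a common covariance. The squared Mahalanobis distance between their means is
$$\min_{r\in\mathbb R}\,(\mu_1-\mu_2-rw)^{\mathsf T}\Sigma^{-1}(\mu_1-\mu_2-rw)=\Delta_\perp^2 .$$
Hence $P_*^\zeta=\Phi(-\Delta_\perp/2)$.

If $\Delta_\perp=0$, the samples $\{\pm rw\}$ have risk tending to $1/2$ as $r\to0$. Otherwise, the Bayes rule based on $\zeta$ decides $\theta_1$ on a half-space $\{\langle v,x\rangle>0\}$ with $v\perp w$. Take $\boldsymbol S=\{s,-s\}$ with $s=rw-r^2v$, and let $r\to\infty$. Then $f(\pm s)\to\pm1$, while the cell of $s$ tends to $\{\langle v,x\rangle<0\}$. The NN rule thus tends to the opposite of that Bayes rule, and its risk tends to $1-P_*^\zeta$. □

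These Gaussian classes are therefore safe exactly when $\mu_1-\mu_2$ is an eigenvector of $\Sigma$. In any other direction, moving the means apart sends $P_*$ to 0 and the worst NN risk to 1.

With more than two classes, the class probabilities of a safe problem need not depend on a single coordinate. For location models we nevertheless have a complete answer.

**Theorem 7.** *Fix $c\ge2$ and $d\ge2$, and let $\gamma$ be a positive continuous density on $\mathbb R^d$. The problem with equiprobable classes of densities $\gamma(x-\mu_1),\dots,\gamma(x-\mu_c)$ is safe for all $\mu_1,\dots,\mu_c$ if and only if $\gamma$ is Gaussian with covariance $\sigma^2I$ for some $\sigma>0$.*

**Proof.** Let $\gamma$ be a spherical Gaussian, centered without loss of generality. With $\beta_j=\exp(-|\mu_j|^2/2\sigma^2)$, we have
$$\frac{a_j(s)}{a_i(s)}=\frac{\beta_j}{\beta_i}\exp\frac{\langle\mu_j-\mu_i,s\rangle}{\sigma^2}.$$
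We use the classical convex potential of the nearest point map (Asplund, 1969),
$$\varphi(x)=\max_{s\in\boldsymbol S}\big(\langle x,s\rangle-|s|^2/2\big),$$
in which the maximum is attained at $s=\pi(x)$.

Fix $z\in\mathbb R^d$, and put $s_i=\pi(\mu_i+z)$ and $u_i=\beta_i\exp(\varphi(\mu_i+z)/\sigma^2)$. The definition of $\varphi$ gives
$$\langle\mu_j-\mu_i,s_i\rangle\le\varphi(\mu_j+z)-\varphi(\mu_i+z),$$
so $a_j(s_i)/a_i(s_i)\le u_j/u_i$. Summing over $j$ yields $a_i(s_i)\ge u_i/\sum_ju_j$. Summing now over $i$, we obtain
$$\sum_{i=1}^ca_i\big(\pi(\mu_i+z)\big)\ge1\qquad\text{for every }z.$$
The integral of the left side against $\gamma(z)\,\mathrm dz$ is $c(1-P_{\boldsymbol S})$. The problem is therefore safe.

For the converse, take $\mu_1=\mu\ne0$ and $\mu_2=\dots=\mu_c=0$. Define $\nu$ and $Q$ from the function $f=a_1-1/c$. The left side of (1) then equals $cQ(\boldsymbol S)/(c-1)$, and
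$$f(x)p(x)=\frac{c-1}{c^2}\big(\gamma(x-\mu)-\gamma(x)\big).$$
So $\nu(\mathbb R^d)=0$, and safety gives (6). Since $\gamma>0$, we have $\nu(H_{s,t})>0$ whenever $\langle s-t,\mu\rangle>0$, and then $f(s)\ge f(t)$. By continuity, $f$ is constant on every hyperplane orthogonal to $\mu$. So is the ratio $\gamma(x-\mu)/\gamma(x)$, of which $f$ is a strictly increasing function. Thus $L=\log\gamma$ satisfies
$$L(x+v-\mu)-L(x+v)=L(x-\mu)-L(x)\qquad\text{whenever }v\perp\mu .$$

This is a form of orthogonal additivity (Gudder and Strawther, 1975), and can be solved directly. Any mollification of $L$ satisfies the same equation, so its Hessian $M(x)$ has $v^{\mathsf T}M(x)\mu=0$ for all orthogonal $v$ and $\mu$. Hence $M(x)=\alpha(x)I$. For each $j$, choosing $i\ne j$ gives $\partial_j\alpha=\partial_jM_{ii}=\partial_iM_{ij}=0$, so $\alpha$ is constant.

Every mollification of $L$ therefore lies in the span of $1,x_1,\dots,x_d,|x|^2$. This space is finite-dimensional, so it contains $L$ as well. Since $\gamma$ is integrable, the coefficient of $|x|^2$ is negative. □

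To compare with Theorem 1, we may rewrite the guarantee for a safe problem as
$$P_{\boldsymbol S}\le2P_*-\frac c{c-1}P_*^2+\frac{c-1}c\Big(1-\frac{cP_*}{c-1}\Big)^2 .$$
This penalty does not depend on $\boldsymbol S$ and does not require $(\mathrm H^*)$. On hard problems it vanishes quadratically. For example, fix $\boldsymbol S$ and let the means of two equiprobable Gaussians of covariance $I$ tend to a common point. The factor $\sup_x\delta_{m_x}(x)$ is at least $1-\max_{s\in\boldsymbol S}a_1(s)$, which tends to $1/2$, so the penalty of Theorem 1 vanishes only linearly. Theorem 1 remains the better bound when that factor is small.

We end with an example in the plane. Take two equiprobable Gaussian classes with means $\pm(9,1)$ and covariance $\mathrm{diag}(9,1)$. The problem is easy, with $P_*=\Phi(-\sqrt{10})<0.001$, and Theorem 2 applies to it. Here $w=(2,2)$ and $\Delta_\perp^2=25.6$, so Corollary 6 gives
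$$\sup_{\boldsymbol S}P_{\boldsymbol S}\approx0.994 .$$
The sample $\boldsymbol S=\{(-1,3),(1,-3)\}$ already has
$$P_{\boldsymbol S}=\tfrac12+\tfrac12\tanh(2)\big(2\Phi(\sqrt2)-1\big)\approx0.906,$$
although each of its points carries its Bayes label with probability above $0.98$. If the first feature is divided by 3, the classes become spherical, and no sample has risk above $1/2$.

## 4. Conclusion

We have determined, under (R), the two-class problems on which no placement of the reference points makes the NN rule worse than a coin toss. They form a linear family and a radial family, and the answer is the same for every odd number of voting neighbors. Outside these families, a positive correlation between class probabilities at a point and at its NN is a real assumption on the sample, and $d+1$ points suffice to violate it.

The Gaussian results give a finite-sample reason to normalize features by the within-class covariance. For equiprobable Gaussian classes with a common covariance, this makes the rule safe, whatever the number of classes. Without it, the worst risk for two classes is given by Corollary 6 and can be arbitrarily close to 1. We leave open the description of all safe problems with three or more classes, and whether the number $d+1$ in Theorem 3 can be lowered.
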